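# The Sharp Order of the Rounding Error in Partially Adaptive Generation Expansion with Merit Orders and Stationary Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partially adaptive model of generation expansion planning, construction decisions respond to uncertainty during the first $\mu$ of $T$ periods and are then frozen. The known bounds on its distance from the multi-stage model pass through linear programming (LP) relaxations and lose up to one generator for each of the $I$ technologies. We determine how far this loss can be reduced when undiscounted construction prices are stationary and the technologies form $F$ fuel groups, each with a fixed merit order. In the worst case over all other data, including the interest rate, the additive integrality gap is

$$\Theta\big(F\min\{1+\log(I/F),\ \mu+\log T\}\big).$$

The unit is the price of the most expensive generator when ratings are equal and prices fall along each merit order, and an explicit substitute otherwise. For one fuel and sufficiently many technologies, the gap therefore grows linearly in the number of adaptive periods and logarithmically in the number of frozen ones. For $\mu<T$, the LP relaxations can understate the value of full adaptivity by the displayed order and overstate it by the same expression with $\mu=T$. Both orders are sharp. Up to an additive $F$, the lower bounds persist when demands are integers and the operating problem at every node is convexified.

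**Keywords:** generation expansion planning, multi-stage stochastic optimization, integrality gap, discrepancy

## 1 Introduction

A generation expansion plan specifies which power plants to build, and when, under uncertain demand and fuel prices. Plants come in whole units, so the planner faces a stochastic integer program. The planner must also choose how much of the plan may respond to new information. Both integer models being compared may be hard to solve, and it is natural to base this choice on their LP relaxations. We ask how wrong that comparison can be.

Huang and Ahmed (2009) bound the difference between two-stage and multi-stage capacity planning by fixing an LP dispatch and rounding each technology separately. Zou et al. (2018) introduce the partially adaptive (PA) model, which is multi-stage up to a critical time $\mu$ and two-stage afterwards, and extend the analysis to it. Their Theorems 3 and 4 each contain a rounding term that can approach the sum of the prices of all generator types. They note that this term can make the bounds weak. Yu and Shen (2024) treat risk-averse models, again rounding each resource separately. Basciftci et al. (2024), Kayacık et al. (2024) and Wang et al. (2026) optimize the times at which a plan is revised. Singh et al. (2009) strengthen the relaxation itself through a Dantzig–Wolfe decomposition over the nodes of the scenario tree.

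Separate rounding ignores the fact that a plant can stand in for any plant that is more expensive to run. Once this is used, rounding becomes a problem of irregularities of distribution, with time on one axis and the merit order on the other. Schmidt (1972) shows that approximating the uniform measure on a square by $n$ points forces a counting error of order $\log n$. Maga (2026) attains this order for every measure known in advance. Schmidt-Kraepelin et al. (2025) allocate seats one at a time down a hierarchy while respecting one-sided quotas. We borrow from these ideas and indicate where. They do not say how the error depends on the number of times that information arrives, which is the question the PA model raises.

Throughout, construction prices are stationary before discounting, and each fuel group has a fixed merit order. Logarithms have base 2 unless another base is shown. We make three contributions.

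1. We construct instances on which each adaptive period adds a constant fraction of a generator price to the integrality gap, up to a total of order $\log I$. They rest on a lower bound for online rounding that uses one coin toss per period (Proposition 6). Further examples show that the LP relaxations can misjudge the value of adaptivity in either direction.

2. We give a rounding algorithm that respects construction limits, unequal ratings and the PA information structure. For a fuel group of $I_f$ technologies it loses at most $\min\{1+\lceil\log I_f\rceil,\ \mu+\lceil\log(T-\mu+1)\rceil\}$ times the price unit of Section 2.2 (Theorem 1).

3. We show that the two sides agree up to absolute constants for all $I$, $F$, $T\ge2$ and $\mu$, in the worst case over the remaining data (Theorem 2). Up to one price unit per fuel, the lower bounds also hold against node-by-node convexification (Corollary 2).

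Section 2 sets out the model. Section 3 gives the algorithm, and Section 4 gives the examples and the main theorem. Section 5 concludes. All proofs appear in the Supplement after the references.

## 2 Model development

### 2.1 Scenario tree and partially adaptive model

Let $\mathcal T$ be a finite scenario tree with $T$ periods. Node $n$ has period $t_n$, probability $p_n>0$ and root path $\mathcal P(n)$. Given a critical time $\mu$, two nodes are *merged* if they lie in the same period $t>\mu$ and have the same ancestor in period $\mu$. The interest rate is $r>0$, and $\beta=1/(1+r)$.

A generator of technology $i$ has rating $s_i>0$ and price $a_i>0$. There are $u_i^0$ existing generators, and at most $u_i\in\mathbb Z_+\cup\{\infty\}$ new ones may be built. Sub-period $k$ of node $n$ has duration $h_{nk}$, demand $d_{nk}$ and unit generation costs $b_{ink}$. Unmet demand has unit cost $q$. All data are nonnegative. Model (2.1) of Zou et al. (2018), with stationary prices, is

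$$
\begin{aligned}
[\Pi_{\rm PA}(\mu)]\quad \min\ & \sum_{n\in\mathcal T}p_n\beta^{t_n-1}\Big(\sum_i a_ix_{in}+\sum_k h_{nk}\Big(\sum_i b_{ink}y_{ink}+q\,w_{nk}\Big)\Big)\\
\text{s.t. }\ & y_{ink}\le s_i\Big(u_i^0+\sum_{n'\in\mathcal P(n)}x_{in'}\Big),\qquad \sum_{n'\in\mathcal P(n)}x_{in'}\le u_i,\\
&\sum_i y_{ink}+w_{nk}=d_{nk},\\
&x_{in}=x_{in'}\quad\text{whenever $n$ and $n'$ are merged},\\
&x_{in}\in\mathbb Z_+,\qquad y_{ink},\,w_{nk}\ge0 .
\end{aligned}
$$

The choice $\mu=1$ gives the two-stage model, and $\mu=T$ gives the multi-stage model.

### 2.2 Merit-ordered instances

An instance is *merit-ordered with $F$ fuels* if its technologies are partitioned into $F$ nonempty ordered groups such that, for all $n$ and $k$, the cost $b_{ink}$ is nondecreasing along each group. This holds when generation cost is a fixed heat rate times a fuel price. Fuel prices may follow any process, and the order between groups may change freely.

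Number the technologies of group $f$ as $1,\dots,I_f$ in merit order, and let $\bar s_f$ be their largest rating. Put $\gamma_j=a_j/s_j$ and $\gamma_{I_f+1}=0$. The *price unit* of the group is

$$A_f=\bar s_f\sum_{j=1}^{I_f}(\gamma_j-\gamma_{j+1})^+ .$$

If capacity that is cheaper to run is dearer to build, then $A_f=\bar s_f\gamma_1$. If the ratings are also equal, then $A_f$ is the price of the most expensive generator in the group.

### 2.3 Integrality gap and adaptivity gap

Let $v(\mu)$ and $v^{\rm LP}(\mu)$ be the optimal values of $\Pi_{\rm PA}(\mu)$ and its LP relaxation. Define

$$\mathrm{IG}(\mu)=v(\mu)-v^{\rm LP}(\mu),\quad \mathrm{Gap}(\mu)=v(\mu)-v(T),\quad \mathrm{Gap}^{\rm LP}(\mu)=v^{\rm LP}(\mu)-v^{\rm LP}(T).$$

Then

$$\mathrm{Gap}(\mu)-\mathrm{Gap}^{\rm LP}(\mu)=\mathrm{IG}(\mu)-\mathrm{IG}(T).\tag{2.1}$$

Theorems 3 and 4 of Zou et al. (2018) each combine an estimate of $\mathrm{Gap}^{\rm LP}(\mu)$ with a rounding term $\sum_ia_i\lambda_i$, where $\lambda_i\in[0,1)$ depends on an LP solution. Their rounding step gives $\mathrm{IG}(\mu)\le\sum_ia_i$. We study the best possible bounds on $\mathrm{IG}(\mu)$ and on both signs of (2.1). Their separate estimates of $\mathrm{Gap}^{\rm LP}(\mu)$ are not at issue here.

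## 3 A rounding algorithm for $\Pi_{\rm PA}(\mu)$

### 3.1 Reformulation by prefix sums

We describe a plan by its cumulative new capacity in MW. Let $X_{in}$ be this capacity in a feasible fractional plan, and $Z_{in}$ in a feasible integer plan. For a vector $X$, write $(SX)_j=X_1+\dots+X_j$. Within a fuel group, the *surplus* at node $n$ is the vector

$$e_n=S(Z_n-X_n).$$

We also use the weights

$$\omega_t=\beta^{t-1}-\beta^t\quad(t<T),\qquad \omega_T=\beta^{T-1}.$$

They satisfy $\sum_{t'\ge t}\omega_{t'}=\beta^{t-1}$, and in particular they sum to 1.

**Proposition 1.** *In a merit-ordered instance, suppose that all surpluses of group $f$ lie in $[0,M_f\bar s_f]$, for every $f$. Under optimal dispatch, the cost of $Z$ exceeds that of $X$ by at most $\sum_fM_fA_f$.*

We may therefore round one group at a time. Fix a group and write $s=\bar s_f$.

### 3.2 Two useful rules

**Sweeping.** Suppose the fractional capacities have increased. For $j=1,\dots,I_f$ in turn, add the fewest generators of technology $j$ that make the $j$th surplus nonnegative.

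**Proposition 2.** *Let the surplus be $e\ge0$ before the increase and $e'$ after the sweep. Then $0\le e'_j\le e_j+s$ for all $j$. Any technology $j$ that receives a generator ends with capacity at most $s_j\lceil X_j/s_j\rceil$, where $X_j$ is its new fractional capacity.*

**Routing.** Arrange bins $1,\dots,B$, in order, as the leaves of a binary tree of height $\lceil\log B\rceil$ whose internal vertices have two children. We identify a vertex with its set of bins. Bin $i$ has a limit $U_i\in[0,\infty]$, a fractional load and a placed load. Both loads start at zero, never decrease and never exceed $U_i$.

A set $Q$ of bins is *full* if each of its placed loads equals its limit. Let $E(Q)$ be its total placed load minus its total fractional load. An event either raises fractional loads or, if the root is not full, places an item as follows.

> Start at the root. At a vertex with children $Q_L$ and $Q_R$, move to $Q_R$ if $E(Q_R)\le -s$ or $Q_L$ is full. Otherwise move to $Q_L$. At the bin reached, the item adds at most $s$ to the placed load.

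Passing items down a hierarchy to preserve one-sided quotas is the idea used by Schmidt-Kraepelin et al. (2025). The bias to the left makes every prefix error nonnegative.

**Proposition 3.** *No item reaches a full bin. Suppose $E(\{1,\dots,B\})\le\rho$ at all times. Then at every moment when $E(\{1,\dots,B\})\ge0$,*

$$0\le E(\{1,\dots,j\})\le\rho+s\lceil\log B\rceil\qquad\text{for all }j.$$

### 3.3 Algorithm description

Routing can be used along either axis. With technologies as bins, it needs no knowledge of the future. With periods as bins, it needs the entire remaining schedule, which the PA model supplies at the critical time.

**Algorithm 1.** Solve the LP relaxation of $\Pi_{\rm PA}(\mu)$. For each group, use Option A if $1+\lceil\log I_f\rceil\le\mu+\lceil\log(T-\mu+1)\rceil$, and Option B otherwise. Each node starts from the state of its parent, and the root starts from zero.

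*Option A.* The bins are the technologies, with limits $s_iu_i$. At node $n$, raise the fractional loads to $X_n$. While the total surplus is negative, route an item and build one generator of the technology it reaches.

*Option B.* Sweep at every node of periods $1,\dots,\mu$. If $\mu<T$, do the following for each node of period $\mu$. Let $Z$ be its integer capacity vector, and let $X^t$ be the common fractional vector of its descendants in period $t>\mu$.

1. Set $g_0^t=0$, and for $j=1,\dots,I_f$ compute
$$V_j^t=(X_j^t-Z_j-g_{j-1}^t)^+,\qquad g_j^t=(g_{j-1}^t+Z_j-X_j^t)^+ .$$
2. Create bins $\mu+1,\dots,T$ and a last bin called "never", all without limits.
3. Process $j=1,\dots,I_f$ in order. For each $k=1,\dots,\lceil V_j^T/s_j\rceil$:
   - Add fractional load $s_j$ in total, so that for every $t$ the bins up to $t$ receive $\min\{s_j,(V_j^t-(k-1)s_j)^+\}$.
   - Route an item of size $s_j$. Unless it reaches "never", build one generator of technology $j$ in the period it reaches.

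### 3.4 An upper bound on $\mathrm{IG}(\mu)$

**Theorem 1.** *For every merit-ordered instance with stationary prices and every $1\le\mu\le T$, Algorithm 1 returns a feasible integer plan whose cost exceeds $v^{\rm LP}(\mu)$ by at most*

$$K(\mu):=\sum_{f=1}^FA_f\min\big\{1+\lceil\log I_f\rceil,\ \mu+\lceil\log(T-\mu+1)\rceil\big\}.$$

Combining this with (2.1) gives the following.

**Corollary 1.** *For the same instances, $\ \mathrm{Gap}^{\rm LP}(\mu)-K(T)\le\mathrm{Gap}(\mu)\le\mathrm{Gap}^{\rm LP}(\mu)+K(\mu)$.*

If every technology is its own group, then $K(\mu)=\sum_ia_i$, which is the earlier bound. By contrast, take 256 equally rated candidate plants with one fuel, prices that fall along the merit order, and $T=30$. The earlier bound is the sum of all 256 prices. Theorem 1 gives nine times the highest price for the multi-stage model, and six times for the two-stage model.

For equal ratings, no limits and a future known in advance, logarithmic rounding is closely related to the theorem of Maga (2026). The further feature of Theorem 1 is its dependence on $\mu$, which we now show to be necessary.

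## 4 Performance of the LP relaxation

We first embed a covering problem in the expansion model. We then prove two lower bounds on the surplus, one for random growth and one for known growth. Finally we place them on scenario trees that separate $\mathrm{IG}(\mu)$ from $\mathrm{IG}(T)$.

### 4.1 Covering reformulation

For $e\in\mathbb R^N$, let $\bar e$ be the mean of its entries, and put

$$\Phi(e)=\tfrac13(e_1+\bar e+e_N).$$

Take $N$ technologies of unit rating with prices

$$a_i=\tfrac13\Big(\mathbb 1_{\{i=1\}}+\frac{N+1-i}{N}+1\Big).$$

These prices decrease from $a_1=1$, and $\sum_ia_iX_i=\Phi(SX)$. Given requirements $D_n\in\mathbb R_+^N$, the *covering problem* is

$$\min\Big\{\sum_np_n\omega_{t_n}\Phi(SZ_n)\ :\ SZ_n\ge D_n,\ Z_n\in\mathbb Z_+^N\ \text{ for all }n\Big\},\tag{4.1}$$

where $Z$ must be nondecreasing along paths and equal on merged nodes. Denote its additive integrality gap by $\mathrm{IG}_C(\mu)$.

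**Proposition 4.** *For every covering problem and every $I\ge FN$, there is a family of merit-ordered instances, indexed by $\Lambda$, with $I$ technologies of unit rating, $F$ fuels and all $A_f=1$, that has the following property. For every $\mu$, as $\Lambda\to\infty$, the values $v(\mu)$ and $v^{\rm LP}(\mu)$ converge to $F$ times the corresponding values of (4.1).*

Our requirements will have the form $D_n=S\xi_n$, where the *target* $\xi_n\ge0$ is nondecreasing along paths. Since $\Phi$ is monotone, $\xi$ solves the multi-stage relaxation. Hence

$$\mathrm{IG}_C(T)=\min_Z\Big\{\sum_np_n\omega_{t_n}\Phi(e_n)\ :\ e_n=S(Z_n-\xi_n)\ge0\Big\},\tag{4.2}$$

where $Z$ ranges over integer plans.

There is a similar formula for the PA model. Suppose that in each class of merged nodes one target has the largest prefix sums, and assign that target to the whole class. If the resulting *effective target* is nondecreasing along paths, then (4.2) gives $\mathrm{IG}_C(\mu)$ when $\xi$ is the effective target and $Z$ ranges over integer PA plans.

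### 4.2 Some useful results on surpluses

Let $N$ be a power of 3. For $k\ge1$, split $\{1,\dots,N\}$ into $N_k=N/3^k$ consecutive *blocks of level $k$*, each of length $3^k$. The *tilt* of $e$ on a block $Q$ is

$$\Delta_Q(e)=\min\{e_j: j\text{ in the first third of }Q\}-\min\{e_j: j\text{ in the last third of }Q\}.$$

A nonnegative vector pays for its tilts at every level simultaneously.

**Proposition 5.** *If $e\ge0$, then*

$$\bar e\ \ge\ \frac13\sum_{k=1}^{\log_3N}\frac1{N_k}\sum_{Q\text{ of level }k}|\Delta_Q(e)|.$$

**Random growth.** Let $m\ge1$ and $N=9^m$. The *mark* of a block is the first index of its last third. Let $\sigma_1,\dots,\sigma_m$ be independent and uniform on $\{0,\frac13\}$. Start from $\xi^0=0$, and obtain $\xi^k$ by adding $\sigma_k$ at every mark of level $k$. We call this the *coin process*.

Index $j$ is a mark of level $k$ exactly when $j-1\equiv2\cdot3^{k-1}\pmod{3^k}$. Thus marks of different levels are distinct, and index 1 is never marked. Write $\iota=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

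**Proposition 6.** *Let $0\le Z^0\le\dots\le Z^m\le Z^+$ be integer vectors, where $Z^k$ is a function of $\sigma_1,\dots,\sigma_k$ and $Z^+$ is a function of all the coins. Let $c\ge0$. Suppose that $e^k=S(Z^k-\xi^k)$ and $e^+=S(Z^+-\xi^m-c\iota)$ are always nonnegative. Then*

$$\mathbb E\,\Phi(e^+)+\frac{3^{-m}}6\,\mathbb E\,\Phi(e^m)\ \ge\ \frac m{108}.$$

*In particular, $\mathbb E\,\Phi(e^m)\ge m/114$.*

The coins move from fine levels to coarse ones. Generators built before a toss cannot anticipate the tilt it creates. Unless the plan overbuilds heavily, those built afterwards are too few to reach most blocks of that level.

**Known growth.** The next statement is a one-sided, averaged form of Schmidt's theorem. Its proof follows the scale-by-scale method of Schmidt (1972) and Tijdeman and Wagner (1980).

**Proposition 7.** *Let $m\ge1$, $N=3^m$ and $H=2\cdot3^{m-1}$. Let $0\le Z^1\le\dots\le Z^H$ be integer vectors with $e^\ell=S\big(Z^\ell-\frac{\ell}{4N}\mathbf 1\big)\ge0$ for all $\ell$. Then*

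$$\frac1H\sum_{\ell=1}^H\Phi(e^\ell)+\Phi(e^H)\ \ge\ \frac m{432}.$$

### 4.3 Four examples

Fix $1\le\mu<T$. Unless stated otherwise, the root has target zero, and a node has one child with the same target. To *run the coin process* means to reveal $\sigma_k$ in period $k+1$ and set the target there to $\xi^k$, for $k=1,\dots,m$.

**Example 1.** Let $N=1$. In the first variant, the target rises from $0$ to $\frac12$ in period $T$ with probability $\epsilon$. In the second, it starts at $\frac12$ and rises to $1$ in period $T$ with probability $\epsilon$. Otherwise it stays unchanged.

**Example 2.** Let $1\le m\le T-2$ and $N=9^m$. Run the coin process. In period $T$ the target becomes $\mathbf 1$ with probability $\epsilon$, and otherwise stays unchanged.

**Example 3.** Let $1\le m\le\mu-1$ and $N=9^m$. Choose $r$ so that $\beta^{\mu-m}=1-3^{-m}$, and run the coin process. In period $\mu+1$ the target becomes $\xi^m+N\iota$ with probability $1/(3m)$, and $\mathbf 1$ otherwise.

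**Example 4.** Let $\mu\le T/2$, $m\ge1$, $N=3^m\le T/2$ and $r=1/T$. Split periods $\mu+1,\dots,T$ into $H=2\cdot3^{m-1}$ consecutive runs, each of length at least $\lfloor(T-\mu)/H\rfloor$. The tree branches once, in period $\mu+1$. With probability $\epsilon$, the target is $\frac\ell{4N}\mathbf 1$ throughout run $\ell$, for each $\ell$. Otherwise it remains zero.

In Example 2 the PA plan must end at an integer target, while the multi-stage plan usually keeps its accumulated surplus. Example 3 reverses this. The multi-stage plan usually absorbs its surplus into an integer target, while the PA plan must carry it to the end.

**Proposition 8.** *Write $\delta=\mathrm{IG}_C(\mu)-\mathrm{IG}_C(T)$.*

- *(a) In Example 1, as $r,\epsilon\to0$, $\delta$ tends to $\frac12$ in the first variant and to $-\frac12$ in the second.*
- *(b) In Example 2, $\limsup\delta\le-m/114$ as $r,\epsilon\to0$.*
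- *(c) In Example 3, $\delta\ge m/243-1$.*
- *(d) In Example 4, $\liminf\delta\ge m/5184$ as $\epsilon\to0$.*

### 4.4 Matching upper and lower bounds

For $1\le F\le I$ and $T\ge2$, let $\mathcal G$ be the set of merit-ordered instances with stationary prices, $I$ technologies, $F$ fuels, $T$ periods and all $A_f\le1$. The tree, the interest rate, the sub-periods and all other data are free. Put

$$\Psi(\mu)=F\min\{1+\log(I/F),\ \mu+\log T\}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $1\le F\le I$ and $T\ge2$,*

$$
\begin{aligned}
c_0\Psi(\mu)&\le\sup_{\mathcal G}\ \mathrm{IG}(\mu)\le2\Psi(\mu) &&(1\le\mu\le T),\\
c_0\Psi(\mu)&\le\sup_{\mathcal G}\big(\mathrm{Gap}(\mu)-\mathrm{Gap}^{\rm LP}(\mu)\big)\le2\Psi(\mu) &&(1\le\mu<T),\\
c_0\Psi(T)&\le\sup_{\mathcal G}\big(\mathrm{Gap}^{\rm LP}(\mu)-\mathrm{Gap}(\mu)\big)\le2\Psi(T) &&(1\le\mu<T).
\end{aligned}
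$$

For $F=I$ all three orders equal $I$, so separate rounding is optimal in order when no merit order is assumed. For $F=1$ and $I\ge2^T$, the worst integrality gap is $\Theta(\log T)$ in the two-stage model and $\Theta(T)$ in the multi-stage model. In that regime, with $\mu=1$, the LP relaxations understate the value of adaptivity by at most $O(\log T)$, but they can overstate it by $\Omega(T)$.

The examples use fractional demands, so one might hope that cuts at individual nodes would remove the gap. Call an instance *locally tight* if, at each node, the optimal operating cost as a function of the numbers of installed generators equals the convex envelope of its values at integer points. On such an instance, replacing each node's mixed-integer set of capacities and operating costs by its convex hull does not strengthen the LP.

**Corollary 2.** *The three lower bounds of Theorem 2, each reduced by $F$, hold already for locally tight instances in $\mathcal G$ with unit ratings and integer demands.*

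## 5 Concluding remarks

With stationary prices and a merit order in each fuel group, we have determined the worst-case order of the rounding error in the analysis of the PA model, in both directions. A merit order reduces the dependence on the size of a group from linear to logarithmic. Below that ceiling, adaptive periods contribute linearly and frozen periods logarithmically.

The lower bounds are asymptotic, and we have not optimized their constants. The examples use rare branches, many sub-periods, and widely spread durations and generation costs. For $F>1$, generation costs also vary across sub-periods. We do not know whether a smaller bound holds when these features are restricted.

The examples also use small interest rates, and that cannot be avoided. Sweeping in every period gives surplus at most $t\bar s_f$ in period $t$. The proof of Proposition 1 then yields $\mathrm{IG}(\mu)\le\big(\sum_tt\,\omega_t\big)\sum_fA_f\le(1+1/r)\sum_fA_f$.

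## References

B. Basciftci, S. Ahmed, and N. Gebraeel. Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. *Manufacturing & Service Operations Management*, 2024. arXiv:1906.03513.

K. Huang and S. Ahmed. The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research*, 57(4):893–904, 2009.

S. E. Kayacık, B. Basciftci, A. H. Schrotenboer, and E. Ursavas. Adaptive multistage stochastic programming. arXiv:2401.07701, 2024.

B. Maga. The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393, 2026.

W. M. Schmidt. Irregularities of distribution, VII. *Acta Arithmetica*, 21:45–50, 1972.

U. Schmidt-Kraepelin, W. Suksompong, and S. Wijaya. On multi-level apportionment. arXiv:2511.10000, 2025.

K. J. Singh, A. B. Philpott, and R. K. Wood. Dantzig–Wolfe decomposition for solving multistage stochastic capacity-planning problems. *Operations Research*, 57(5):1271–1286, 2009.

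R. Tijdeman and G. Wagner. A sequence has almost nowhere small discrepancy. *Monatshefte für Mathematik*, 90:315–329, 1980.

C. Wang, A. S. Estes, and J.-P. P. Richard. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166, 2026.

X. Yu and S. Shen. On the value of risk-averse multistage stochastic programming in capacity planning. arXiv:2411.01370, 2024.

J. Zou, S. Ahmed, and X. A. Sun. Partially adaptive stochastic optimization for electric power generation expansion planning. *INFORMS Journal on Computing*, 2018. doi:10.1287/ijoc.2017.0782. Numbering here follows the July 2016 preprint.

## Supplement

### Proof of Proposition 1

Fix a node, a sub-period and a group, and take any dispatch for $X$. Let $O_j$ be the total output of the first $j$ technologies. The generation cost of the group is

$$b_{I_f}O_{I_f}-\sum_{j<I_f}(b_{j+1}-b_j)O_j .$$

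Produce the same total $O_{I_f}$ under $Z$ by loading the technologies in merit order. The output of the first $j$ is then the smaller of $O_{I_f}$ and their total capacity. Since the surplus is nonnegative, this is at least $O_j$, and the full total can be produced. Generation cost therefore does not increase, and unmet demand is unchanged.

Since $\sum_{t'\ge t}\omega_{t'}=\beta^{t-1}$, the group's investment cost under $X$ equals $\sum_np_n\omega_{t_n}\sum_j\gamma_jX_{jn}$, and likewise under $Z$. By summation by parts, the difference is

$$\sum_np_n\omega_{t_n}\sum_j(\gamma_j-\gamma_{j+1})e_{nj}\le M_fA_f,$$

because $\sum_np_n\omega_{t_n}=1$. Sum over the groups. $\square$

### Proof of Proposition 2

Put $e_0=e'_0=0$. Nonnegativity holds by construction. Fix $j$, and let $i\le j$ be the last technology among the first $j$ that receives a generator, with $i=0$ if there is none. Then $e'_i\le s$. On $i+1,\dots,j$ the integer capacities are unchanged and the fractional ones have not decreased. Thus

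$$e'_j\le e'_i+e_j-e_i\le s+e_j .$$

Just before a generator of technology $j$ is added, the $j$th surplus is negative and the preceding one is nonnegative. Hence $Z_j<X_j$ at that moment, which proves the last claim. $\square$

### Proof of Proposition 3

A full set has $E\ge0$. Suppose an item is at a vertex that is not full. If it moves left, then $Q_L$ is not full. If it moves right, then $E(Q_R)<0$ or $Q_L$ is full, and in both cases $Q_R$ is not full. So no item reaches a full bin.

A placement made because $E(Q_R)\le-s$ leaves $E(Q_R)\le0$. Only placements increase $E$, and a full set stays full. Hence, at every vertex and at all times,

$$E(Q_R)>0\ \Longrightarrow\ Q_L\text{ is full}.\tag{S.1}$$

Write $e_j=E(\{1,\dots,j\})$. Consider a vertex $Q=\{a+1,\dots,b\}$ with $Q_L=\{a+1,\dots,c\}$.

*Lower bound.* By (S.1), either $E(Q_R)\le0$ and $e_c\ge e_b$, or $E(Q_L)\ge0$ and $e_c\ge e_a$. Starting from $e_0=0$ and $e_B\ge0$, induction down the tree gives $e_j\ge0$ for all $j$.

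*Upper bound.* A moment is the initial state or the state just after an event. We claim that if $Q$ has depth $d$, then for all moments $\tau'\le\tau$,

$$e_a(\tau)+E_{\tau'}(Q)\le\rho+ds.\tag{S.2}$$

At the root this is the hypothesis. Assume it holds for $Q$.

For $Q_L$, let $\tau''\le\tau'$ be the moment just after the last placement in $Q_L$, or the initial moment if there is none. In either case $E_{\tau''}(Q_R)>-s$. Therefore

$$E_{\tau'}(Q_L)\le E_{\tau''}(Q_L)\le E_{\tau''}(Q)+s,$$

and (S.2) for $Q$, applied to $\tau''\le\tau$, gives (S.2) for $Q_L$.

For $Q_R$, we must bound $e_a(\tau)+E_\tau(Q_L)+E_{\tau'}(Q_R)$. If $E_{\tau'}(Q_R)\le0$, use the claim just proved for $Q_L$. Otherwise $Q_L$ is full at $\tau'$ by (S.1), so $E_\tau(Q_L)\le E_{\tau'}(Q_L)$. The expression is then at most $e_a(\tau)+E_{\tau'}(Q)$, and the claim for $Q$ applies.

Finally, apply (S.2) to the leaf $\{j\}$ with $\tau'=\tau$. $\square$

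### Proof of Theorem 1

*Option A.* Items are placed only when the total surplus is negative. The root is then not full, and the total surplus never exceeds $s$. A bin that is not full has room for a whole generator, so the limits are respected. Proposition 3 with $\rho=s$ puts every surplus in $[0,s(1+\lceil\log I_f\rceil)]$. The decision at a node depends only on the fractional vectors along its root path. These agree for merged nodes, so the plan is PA-feasible.

*Option B.* By Proposition 2, the limits hold through period $\mu$, and the surplus in period $t\le\mu$ lies in $[0,ts]$. Fix a node of period $\mu<T$, with surplus $e$.

The vectors $X^t$ are nondecreasing in $t$ and at least the fractional vector of that node. Induction on $j$ shows that $g_j^t$ is nonincreasing in $t$ and that $0\le g_j^t\le e_j\le\mu s$. Hence $V_j^t$ is nondecreasing in $t$, and the loads added in Step 3 are nonnegative. The definitions also give

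$$g^t=S(Z+V^t-X^t),\qquad Z_j+V_j^t\le\max\{Z_j,X_j^t\}\le s_ju_j .$$

Since $Z_j$ is a multiple of $s_j$, building at most $\lceil V_j^T/s_j\rceil$ further generators respects the limit.

Let $W_j^t$ be the capacity of technology $j$ built in Step 3 up to period $t$. The total of $E$ over all bins is never positive, and it is zero after each placement. Once technologies $1,\dots,j$ have been processed, the value of $E$ on the bins up to $t$ equals $(S(W^t-V^t))_j$. By Proposition 3 with $\rho=0$, this lies in $[0,s\lceil\log(T-\mu+1)\rceil]$. Adding $g_j^t$ gives

$$0\le\big(S(Z+W^t-X^t)\big)_j\le s\big(\mu+\lceil\log(T-\mu+1)\rceil\big).$$

All descendants of the node follow the same schedule, so the plan is PA-feasible. Proposition 1 completes the proof. $\square$

### Proof of Proposition 4

Keep the tree and the interest rate. Take $F$ groups of $N$ technologies, with the prices of Section 4.1, no existing generators and no limits. Add $I-FN$ duplicates of the last technology of the first group. The duplicates change no optimal value, and all $A_f$ equal 1.

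Each node has sub-periods $(f,k)$ for $f\le F$ and $k\le N$, with demand $D_{nk}$ and duration $\Lambda^{-2k}$. In sub-period $(f,k)$, technology $i$ of group $f$ has generation cost $\sum_{j=1}^{i-1}\Lambda^{2j+1}$. The technologies of other groups, and unmet demand, cost $q=\sum_{j=1}^N\Lambda^{2j+1}$. This instance is merit-ordered.

Using another group is no better than leaving demand unmet. So the instance splits into $F$ identical problems, each with operating cost

$$\phi_n(X)=\sum_{j,k=1}^N\Lambda^{2(j-k)+1}\big(D_{nk}-(SX)_j\big)^+.\tag{S.3}$$

If $SX\ge D_n$, the terms with $k\le j$ vanish and the others total $O(1/\Lambda)$. Each optimal value is therefore at most the covering value plus $O(1/\Lambda)$.

Conversely, take any plan $X$, and let $z=\max_{n,j}(D_{nj}-(SX_n)_j)^+$. The terms with $j=k$ show that its expected discounted operating cost is at least $\kappa\Lambda z$, where $\kappa=\min_np_n\beta^{t_n-1}>0$.

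Adding $z$ units of technology 1 at the root, or $\lceil z\rceil$ in the integer case, makes the plan feasible for (4.1). This costs $z$ or $\lceil z\rceil$. For an integer plan, a positive $z$ is at least $\eta$, the smallest positive difference between a number $D_{nj}$ and an integer. Hence $\lceil z\rceil\le(1+1/\eta)z$. Once $\kappa\Lambda\ge1+1/\eta$, the repair costs no more than the operating cost. Each optimal value is then at least the covering value. $\square$

### Proof of Proposition 5

Let $\nu_k$ be the average of $\min_Qe$ over the blocks of level $k$, and put $\nu_0=\bar e$. The minimum over a block is the least of the minima over its thirds. It is therefore below their average by at least $|\Delta_Q(e)|/3$. Thus

$$\nu_{k-1}-\nu_k\ge\frac1{3N_k}\sum_{Q\text{ of level }k}|\Delta_Q(e)| .$$

Sum over $k$ and use $\nu_{\log_3N}=\min_je_j\ge0$. $\square$

### Proof of Proposition 6

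Fix $k\in\{1,\dots,m\}$. Let $P_k$ be the number of generators of technologies $2,\dots,N$ in $Z^+-Z^{k-1}$. Counting capacity on these technologies gives

$$P_k=\sum_{k'=k}^m\sigma_{k'}N_{k'}+(e_N^+-e_1^+)-(e_N^{k-1}-e_1^{k-1}).$$

Index 1 is unmarked, so $e_1^{k-1}=Z_1^{k-1}\le Z_1^m=e_1^m$. Put $G=e_N^++e_1^m$. Since $\mathbb E\sigma_{k'}=\frac16$ and $\sum_{k'\ge k}N_{k'}\le\frac32N_k$, we obtain

$$\mathbb E P_k\le\tfrac14N_k+\mathbb EG.\tag{S.4}$$

Call a block of level $k$ *hit* if it contains the technology of one of these generators. At most $P_k$ blocks are hit.

Suppose $Q$ is not hit. Then $S(Z^+-Z^{k-1})$ is constant on $Q$, and so is $S(c\iota)$. Every mark of level greater than $k$ is the first index of a block of level $k$, so $S(\xi^m-\xi^k)$ is constant on $Q$ as well. Finally, $S(\xi^k-\xi^{k-1})$ is constant on the first two thirds of $Q$ and larger by $\sigma_k$ on the last third. Therefore

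$$\Delta_Q(e^+)=\Delta_Q(e^{k-1})+\sigma_k .$$

It follows that for every block $Q$ of level $k$, hit or not,

$$|\Delta_Q(e^+)|\ge\min\big\{|\Delta_Q(e^{k-1})+\sigma_k|,\tfrac13\big\}-\tfrac13\,\mathbb 1_{\{Q\text{ is hit}\}}.$$

For every real $x$ we have $\min\{|x|,\frac13\}+\min\{|x+\frac13|,\frac13\}\ge\frac13$. Since $\sigma_k$ is independent of $e^{k-1}$, the first term on the right has expectation at least $\frac16$. Averaging over $Q$ and using (S.4),

$$\frac1{N_k}\sum_Q\mathbb E|\Delta_Q(e^+)|\ge\frac1{12}-\frac{\mathbb EG}{3N_k}.$$

Now $\sum_{k=1}^m1/N_k\le\frac32\,3^{-m}$, so Proposition 5 gives

$$\mathbb E\,\overline{e^+}\ge\frac m{36}-\frac{3^{-m}}6\,\mathbb E\big(e_N^++e_1^m\big).$$

Using $3\Phi(e^+)\ge\overline{e^+}+e_N^+$ and $e_1^m\le3\Phi(e^m)$ yields the first claim. For the second, take $c=0$ and $Z^+=Z^m$, and note that $1+3^{-m}/6\le19/18$. $\square$

### Proof of Proposition 7

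Fix a level $k\in\{1,\dots,m\}$, and put $L=N_k=3^{m-k}$. Since $2L$ divides $H$, the steps $1,\dots,H$ split into $H/2$ disjoint pairs $(\ell,\ell+L)$.

Take such a pair and a block $Q$ of level $k$ on which $Z^{\ell+L}=Z^\ell$. For $j\in Q$, the difference $e_j^{\ell+L}-e_j^\ell$ is a constant minus $jL/(4N)$. Every index in the last third of $Q$ exceeds every index in the first third by at least $3^{k-1}$. Hence

$$|\Delta_Q(e^{\ell+L})|+|\Delta_Q(e^\ell)|\ge\Delta_Q(e^{\ell+L})-\Delta_Q(e^\ell)\ge\frac{3^{k-1}L}{4N}=\frac1{12}.$$

There are $HL/2$ combinations of a pair and a block. A single generator lies in one block and is built between the two steps of at most $L$ pairs. The total number of generators is $H/4+e_N^H$. So at least $L(H/4-e_N^H)$ combinations satisfy the last inequality, and

$$\sum_{\ell=1}^H\frac1{N_k}\sum_Q|\Delta_Q(e^\ell)|\ge\frac1{12}\Big(\frac H4-e_N^H\Big).$$

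Summing over $k$ and applying Proposition 5,

$$\frac1H\sum_\ell\Phi(e^\ell)\ge\frac1{3H}\sum_\ell\overline{e^\ell}\ge\frac m{432}-\frac{m\,e_N^H}{108H}.$$

The subtracted term is at most $\Phi(e^H)$, because $m\le H$ and $e_N^H\le3\Phi(e^H)$. $\square$

### Proof of Proposition 8

We use (4.2) and its PA version. Note that the surplus cannot decrease while the target stays constant.

(a) In the first variant, $\mathrm{IG}_C(\mu)=\beta^{T-1}/2$ and $\mathrm{IG}_C(T)=\epsilon\beta^{T-1}/2$. In the second, $\mathrm{IG}_C(\mu)=(1-\beta^{T-1})/2$ and $\mathrm{IG}_C(T)=(1-\epsilon\beta^{T-1})/2$.

(b) Since $\mu<T$, every leaf has target $\mathbf 1$ or is merged with a leaf that does. So the PA relaxation costs at least $\beta^{T-1}\Phi(S\mathbf 1)$. Building $\mathbf 1$ at the root is a feasible integer plan of cost $\Phi(S\mathbf 1)\le N$. Hence $\mathrm{IG}_C(\mu)\le(1-\beta^{T-1})N$, which tends to zero.

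For an integer multi-stage plan, let $Z^k$ be its vector in period $k+1$. At leaves where the target is unchanged, the surplus is at least $e^m$. Proposition 6 gives $\mathrm{IG}_C(T)\ge(1-\epsilon)\beta^{T-1}m/114$.

(c) We have $\beta\ge1-3^{-m}$. Therefore

$$\beta^m\ge1-m3^{-m}\ge\tfrac23,\qquad 1-\beta^\mu\le(m+1)3^{-m}.$$

Every prefix sum of $\xi^m+N\iota$ is at least $N$, and no prefix sum of $\mathbf 1$ exceeds $N$. So the effective PA target after period $\mu$ is $\xi^m+N\iota$.

For an integer PA plan, let $Z^k$ be its vector in period $k+1$, and $Z^+$ its vector in period $\mu+1$. Periods $m+1,\dots,\mu$ have total weight $\beta^m3^{-m}$, and the later periods have total weight $\beta^m(1-3^{-m})$. By Proposition 6 with $c=N$, the plan exceeds the LP value by at least

$$\beta^m\Big(3^{-m}\,\mathbb E\Phi(e^m)+(1-3^{-m})\,\mathbb E\Phi(e^+)\Big)\ge\frac23\cdot\frac23\cdot\frac m{108}=\frac m{243}.$$

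For the multi-stage model, sweep after each of the $m$ coins. By Proposition 2, all surpluses are at most $m$ and the installed vector is at most $\mathbf 1$. In period $\mu+1$, complete it to $\mathbf 1$ on the likely branch, which leaves zero surplus. On the rare branch add $N\iota$, which leaves the surplus unchanged. Thus

$$\mathrm{IG}_C(T)\le m\Big(1-\beta^\mu+\frac1{3m}\Big)\le m(m+1)3^{-m}+\frac13\le1 .$$

(d) A multi-stage plan can build $\mathbf 1$ on the rare branch and nothing elsewhere, so $\mathrm{IG}_C(T)\le\epsilon N$. The effective PA target is that of the rare branch.

Since $r=1/T$, we have $\beta^T\ge\frac13$. Hence $\omega_t=r\beta^t\ge1/(3T)$ for $t<T$, and $\omega_T\ge\frac13$. As $T-\mu\ge T/2\ge H$, each run has length at least $T/(4H)$, and so has weight at least $1/(12H)$. The last run has weight at least $\frac13\ge\frac1{12H}+\frac1{12}$.

Apply Proposition 7 to the vectors of an integer PA plan in the first period of each run. This gives $\mathrm{IG}_C(\mu)\ge\frac1{12}\cdot\frac m{432}=\frac m{5184}$. $\square$

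### Proof of Theorem 2

*Upper bounds.* By concavity, $\sum_f(1+\lceil\log I_f\rceil)\le F(2+\log(I/F))$. Also $\mu+\lceil\log(T-\mu+1)\rceil\le2(\mu+\log T)$. Hence $K(\mu)\le2\Psi(\mu)$ on $\mathcal G$, and the upper bounds follow from Theorem 1 and Corollary 1.

*Lower bounds.* Fix $\mu<T$. Let $\Gamma^+$ and $\Gamma^-$ be the second and third suprema, divided by $F$. By (2.1) and Proposition 4, every covering example with $N\le I/F$ gives $\Gamma^+\ge\delta$ and $\Gamma^-\ge-\delta$. Example 1 shows that $\Gamma^\pm\ge\frac12$.

Put $m_0=\lfloor\log_9(I/F)\rfloor$, so that $1+\log(I/F)\le4m_0+5$. The bounds below that involve a parameter $m_i$ are trivial when $m_i=0$.

Let $m_1=\min\{m_0,T-2\}$. Example 2 gives $\Gamma^-\ge\max\{\frac12,m_1/114\}$, while $\Psi(T)/F\le4m_1+5$. This proves the third lower bound.

Let $m_2=\min\{m_0,\mu-1\}$. Example 3 gives $\Gamma^+\ge\max\{\frac12,m_2/243-1\}$, while

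$$\min\{1+\log(I/F),\ \mu\}\le4m_2+5 .$$

If $\mu>T/2$, then $\mu+\log T\le3\mu$, and the second lower bound follows.

If $\mu\le T/2$, let $m_3=\min\{m_0,\lfloor\log_3(T/2)\rfloor\}$. Example 4 gives $\Gamma^+\ge\max\{\frac12,m_3/5184\}$, while

$$\min\{1+\log(I/F),\ \log T\}\le4m_3+5 .$$

Hence $\Psi(\mu)/F\le4m_2+4m_3+10$, and the second lower bound follows again.

Finally, (2.1) shows that $\mathrm{IG}(\mu)\ge\mathrm{Gap}(\mu)-\mathrm{Gap}^{\rm LP}(\mu)$ and $\mathrm{IG}(T)\ge\mathrm{Gap}^{\rm LP}(1)-\mathrm{Gap}(1)$. So the first lower bound follows from the other two. $\square$

### Proof of Corollary 2

In each covering example, round every requirement up to an integer. The integer optimal values do not change. Each LP value rises by an amount in $[0,1]$, because one more unit of technology 1 at the root restores feasibility. So $\mathrm{IG}_C(\mu)$, $\mathrm{IG}_C(T)$ and their difference each change by at most 1. The construction in the proof of Proposition 4 now has integer demands, and the lower bounds fall by at most $F$.

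It remains to check local tightness. Given $X\in\mathbb R^N_+$ and $\theta$ uniform on $[0,1)$, define $X^\theta$ by

$$(SX^\theta)_j=\lfloor(SX)_j+\theta\rfloor .$$

Then $X^\theta\in\mathbb Z_+^N$ and $\mathbb EX^\theta=X$. Each term of (S.3) depends on one prefix sum and is affine between consecutive integers. Hence $\mathbb E\phi_n(X^\theta)=\phi_n(X)$. As $\phi_n$ is convex, it equals the convex envelope of its integer values.

The same rounding applies to the group with duplicates, where the last prefix sum in (S.3) includes them. The operating cost of a node is the sum of these functions over the groups, so the instance is locally tight. $\square$
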